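\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}

\title{Minimax-Optimal Online Adaptation of Deep Neural Networks\\ from Delayed and Noisy Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deep neural network (DNN) trained offline loses accuracy when the system it predicts differs from the one that produced its training data. Elkins and Fahimi adapt the last layer online with the super-twisting algorithm. For a smooth target with immediate, exact labels, they obtain finite-time convergence when the input derivative is known, and an ultimate bound when it is estimated. We first show that their law can diverge exponentially under an arbitrarily small derivative error, and that exact convergence needs no derivative. We then find the smallest achievable ultimate bound in a wider setting. The target is an unknown last layer, plus a drift with second derivative bounded by $D$, plus a misfit bounded by $\varepsilon$. Labels arrive with delay $h$ and noise bounded by $N$. For $D,h>0$ and features that vary by at least the noise level, the minimax ultimate error is exactly $\big(\sqrt{2(\varepsilon+N)}+h\sqrt{D/2}\big)^2$. With exact labels, one update law attains this value for all $D$ and $\varepsilon$ at once. It needs no input derivative, no excitation and no knowledge of $D$ or $\varepsilon$, and it preserves spectral normalization. After a start-up period, its error exceeds the optimum by more than $\eta$ on only $O(d\log^2(1/\eta))$ intervals of length $h$, where $d$ is the number of features. This count is optimal up to one logarithmic factor.
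\end{abstract}

\section{Introduction}

Deep neural networks (DNNs) are often fitted to simulated or recorded data and then used to predict a physical system in real time. The physical system is rarely the one seen in training. A practical response to this domain shift is to keep the learned features and adapt the output layer during operation. If the predictions feed a controller, the designer needs to know how large the remaining error can be and how often that level can be exceeded.

Elkins and Fahimi \cite{ef} approach this problem with sliding mode control. They assume that the target has a known bound on its second time derivative and that the present prediction error is measured exactly. Their Theorem 5.1 gives finite-time convergence of the error when the time derivative of the DNN input is known. Their Theorem 5.3 gives ultimate boundedness when this derivative is estimated, with the resulting perturbation to be controlled by spectral normalization. The size of the ultimate bound is not determined.

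In this work, we remove the need for the input derivative, for smoothness of the target and for a known bound on it. We also allow the labels to be late and noisy. The main result, Theorem~\ref{thm:main}, gives a last-layer law that is not tuned to the domain shift and whose ultimate error with exact labels ($N=0$) is at most
\begin{equation}\label{eq:E}
\E=\Big(\sqrt{2M}+h\sqrt{D/2}\Big)^2=2M+2h\sqrt{MD}+\tfrac12Dh^2,\qquad M=\varepsilon+N.
\end{equation}
Here $h$ is the label delay, and $D$ and $\varepsilon$ measure only the part of the target that a change of last layer does not explain. Under the hypothesis $|\ddot y|\le D_y$ of \cite{ef}, the bound is at most $D_yh^2/2$. For a pure last-layer shift it is zero, whatever the delay. Theorem~\ref{thm:noise} gives a second law, which uses known bounds and comes arbitrarily close to \eqref{eq:E} when $N>0$. Theorem~\ref{thm:lower} shows that no deterministic causal predictor can improve on \eqref{eq:E}, even if it knows the bounds and the input derivative and retrains every layer.

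\section{Motivating Example}

Let $\hat y=W_L\varphi+b_L$ be the DNN output, where $\varphi$ is the vector of last hidden activations. Let $y$ be the target, written $y'$ in \cite{ef}, and let $e_1=\hat y-y$. The update law of \cite{ef} is
\begin{equation}\label{eq:ef}
\dot b_L=\tfrac12\big(-k_1|e_1|^{1/2}\sign(e_1)-\hat\Gamma+\hat z_2\big),\qquad
\dot W_L=\dot b_L\frac{\varphi^T}{\|\varphi\|_2^2},\qquad
\dot{\hat z}_2=-k_2\sign(e_1),
\end{equation}
where $\hat\Gamma$ is the value of $\Gamma=W_L\dot\varphi$ computed from an estimate $\dot{\hat x}$ of the input derivative. The proof of \cite[Theorem 5.3]{ef} uses the inequality $|\Gamma-\hat\Gamma|\le\gamma\|\dot x-\dot{\hat x}\|_2$, where $\gamma$ is the Lipschitz bound imposed in training. However, \eqref{eq:ef} changes $W_L$ after training, so this inequality need not persist. Consider the network $\hat y=W\,\mathrm{ReLU}(x)+b$ started at $W=b=\hat z_2=0$, which is spectrally normalized with $\gamma=1$.

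\begin{proposition}\label{prop:diverge}
For all $k_1,k_2,D_y,\nu>0$ there are smooth signals $x(t)\in[1,4]$ and $y(t)\in[0,1]$ with $|\ddot y|\le D_y$, and an estimate with $|\dot{\hat x}-\dot x|\le\nu$, for which \eqref{eq:ef} has a Filippov solution with $e_1(0)=0$ and $e_1(t)\to\infty$ exponentially.
\end{proposition}

\begin{proof}
First take $\dot{\hat x}=\dot x$, and move $(x,y)$ repeatedly around the rectangle
\[
(1,0)\to(1,1)\to(4,1)\to(4,0)\to(1,0).
\]
Move smoothly, pause at the corners, and keep $|\ddot y|\le\min\{D_y,k_2\}$. Then $e_1=0$, $\hat z_2=\dot y$ is a Filippov solution, and along it $\dot W=(\dot y-W\dot x)/(2x)$. Hence
\[
\frac{d}{dt}\big(W\sqrt x\big)=\frac{\dot y}{2\sqrt x},
\]
and each lap increases $W$ by $\frac12-\frac14$. Stop at $(1,0)$ once $W$ has reached a value $W_0$ with $\nu W_0\ge1+(k_1^2+4k_2)/\nu$.

From then on, hold $x=1$ and $y=0$, and set $\dot{\hat x}=-\nu$. Let $s$ be the time since this switch. Now $\dot W=\dot b=\dot e_1/2$, so $W=W_0+e_1/2$ and
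\[
\dot e_1=-k_1|e_1|^{1/2}\sign(e_1)+\hat z_2+\nu W_0+\nu e_1/2 .
\]
At $s=0$ we have $\dot e_1=\nu W_0>0$. While $e_1>0$, we use $\hat z_2\ge-k_2s$ and $k_1\sqrt{e_1}\le\nu e_1/4+k_1^2/\nu$. These show that $g=e_1-4k_2s/\nu$ satisfies $\dot g\ge\nu g/4+1$. Thus $e_1\ge g\ge\frac4\nu(\exp(\nu s/4)-1)$, so $e_1$ stays positive and the estimate holds for all $s>0$.
\end{proof}

The perturbation bound needed in \cite[Theorem 5.3]{ef} is therefore a separate assumption. It does not follow from spectral normalization and a bounded derivative error.

The law \eqref{eq:ef} also makes no use of what the DNN has learned. When $\hat\Gamma=\Gamma$ the features cancel, and $\hat y$ is a filtered copy of the present label. In the Van der Pol example of \cite{ef}, the domain shift multiplies the target by $1.5$. Up to the offline fitting error, this is just a change of last layer. A law that exploits such structure should be able to predict the target before its label arrives.

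\section{Related Work}

Online adaptation of DNNs is well developed in control. Neural-Fly \cite{neuralfly} adapts linear coefficients over learned features, and \cite{patil} adapts all layers to achieve trajectory tracking. The concurrent learning laws in \cite{hart,patil26} drive the parameter error into a residual set under excitation conditions. The work in \cite{conformal} equips an adapted model with conformal coverage guarantees. Our question is different: we ask for the least worst-case prediction error when there is no excitation.

The closest earlier results are in robust adaptive control. Dead-zone adaptation with a known disturbance bound is classical \cite{deadzone}. Sokolov \cite{sokolov21,sokolov23}, building on Yakubovich's recurrent goal inequalities, treats discrete-time plants with unknown coefficients and unknown disturbance bounds. He obtains optimal asymptotic performance to a prescribed accuracy by using the performance index as the identification criterion. The idea of working at the smallest error level not yet refuted by the data belongs to this line of work. Finite mistake bounds for control under large uncertainty appear in \cite{ho}.

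Several of our tools are borrowed. Tuned difference quotients, and parabolic signals hidden inside a noise band, are standard in optimal differentiation; see Seeber and Haimovich \cite{sh23,sh26}. They give the optimal extrapolation error when the last layer is known. Our basic estimator combines the halving algorithm \cite{littlestone} with center-of-gravity cuts \cite{grunbaum}, and cutting planes are used for online regression in \cite{ckmy}. The comparison of intervals across scales is in the spirit of Lepski \cite{lepski}. Multiplicative weights for predicting unobserved true labels are studied, for stochastic noise, in \cite{wgs}. To our knowledge, the following contributions are new.

1) A single untuned law attains the optimal ultimate bound from delayed exact labels. Its number of excursions is polylogarithmic in the tolerance, for all tolerances at once. By comparison, testing the error levels one after another in steps of $\eta$ gives a count of order at least $1/\eta$ in the analysis.

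2) The minimax ultimate error is found exactly for noisy labels. The cost of not knowing the last layer is precisely $N$.

3) The law of \cite{ef} is shown to diverge under bounded derivative errors, and exact convergence is recovered in that setting.

\section{Background}

\subsection{DNN Basics}

We consider an $L$-layer feedforward DNN with continuous activations and frozen hidden layers. Its output is
\[
\hat y(t)=W_L(t)\varphi(t)+b_L(t),\qquad\varphi(t)=\varphi(x(t))\in\mathbb R^d .
\]
The output is scalar. Vector outputs are treated row by row, with componentwise guarantees. The input $x(t)$ is continuous and lies in a convex set $\mathcal X$ on which $\|\varphi\|_2\le\Phi$. Spectral normalization confines the last layer to the ball $\K=\{W:\|W\|_2\le R\}$, with $R=\gamma^{1/L}$ in \cite{ef}. For a normalized ReLU network, $x\mapsto W\varphi(x)$ is $\gamma$-Lipschitz for every $W\in\K$. The constants $R$ and $\Phi$ are known, and we choose the unit of the output so that $R\Phi=1$.

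\subsection{The Super-Twisting Algorithm}

We use the following result \cite{levant,moreno}. For every $D_y>0$ there are gains $k_1,k_2>0$ such that the origin of
\begin{equation}\label{eq:sta}
\dot e_1=-k_1|e_1|^{1/2}\sign(e_1)+e_2,\qquad\dot e_2=-k_2\sign(e_1)+p_2(t)
\end{equation}
is globally finite-time stable, in the sense of Filippov, for every measurable $p_2$ with $|p_2|\le D_y$.

\subsection{Medians and Central Cuts}

Given finitely many numbers $u_i$ with positive weights, their \emph{weighted median} is $\min_I\max_{i\in I}u_i$, where $I$ ranges over the index sets carrying at least half of the total weight. It is one of the $u_i$, and for fixed weights it is continuous in them. The numbers strictly above it carry at most half of the weight, and so do the numbers strictly below it.

Gr\"unbaum's theorem \cite{grunbaum} concerns a bounded convex set with nonempty interior. It states that a half-space whose boundary passes through the centroid contains at most the fraction $1-\exp(-1)<2/3$ of the volume.

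\section{Online DNN Updates Using Multiscale Set Estimation}

We write the real system $y$ and its measured label $z$, for $t\ge0$, as
\begin{equation}\label{eq:model}
y=W^*\varphi+r+w,\qquad z=y+n,\qquad W^*\in\K,\quad|\ddot r|\le D,\quad|w|\le\varepsilon,\quad|n|\le N.
\end{equation}
The weight $W^*$ is constant and unknown. The condition on the drift $r$ means that $\dot r$ is $D$-Lipschitz, and $r$ includes any shift of the bias. The misfit $w$ and the noise $n$ are continuous. The targets of \cite{ef} form the special case $W^*=0$, $w=n=0$, $D=D_y$. In general $y$ need not be differentiable. The model also covers a normalized ReLU network fed with a continuous input measurement in $\mathcal X$ whose error is at most $N_x$, since this only adds $\gamma N_x$ to $\varepsilon$.

A \emph{causal law with delay $h$} is a deterministic rule that computes $\hat y(t)$ from $x$ on $[0,t]$ and $z$ on $[0,t-h]$. Our laws choose $W_L(t)\in\K$ and $\hat y(t)$, and then set $b_L=\hat y-W_L\varphi$. Unlike in \eqref{eq:ef}, the parameters may jump. We discuss three cases: immediate labels, delayed labels with unknown bounds, and delayed noisy labels with known bounds.

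\subsection{Case I: Immediate Labels}

In the setting of \cite{ef}, an elementary change of variable removes the input derivative. Keep $W_L$ at its trained value and set
\begin{equation}\label{eq:case1}
b_L=\hat z_1-W_L\varphi,\qquad
\dot{\hat z}_1=-k_1|e_1|^{1/2}\sign(e_1)+\hat z_2,\qquad
\dot{\hat z}_2=-k_2\sign(e_1).
\end{equation}

\begin{theorem}\label{thm:case1}
Suppose $h=N=0$ and $|\ddot y|\le D_y$. Then there are gains $k_1,k_2$, depending only on $D_y$, such that \eqref{eq:case1} drives $e_1$ to zero in finite time for every continuous input and every initial condition.
\end{theorem}

\begin{proof}
We have $\hat y=\hat z_1$. Thus $e_1=\hat z_1-y$ and $e_2=\hat z_2-\dot y$ satisfy \eqref{eq:sta} with $p_2=-\ddot y$.
\end{proof}

The conclusion of \cite[Theorem 5.1]{ef} is therefore available under the hypotheses of \cite[Theorem 5.3]{ef}. This case is easy because the quantity to be predicted has already been measured. From now on, $h>0$.

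\subsection{Case II: Delayed Labels and Unknown Bounds}

We begin with a family of predictors. Each evaluates the DNN with a candidate last layer $W$ and extrapolates the residual $\rho_W=z-W\varphi$ linearly from two past times:
\begin{equation}\label{eq:u}
u_{q,W}(t)=W\varphi(t)+\frac1q\,\rho_W(t-h)-\frac{1-q}{q}\,\rho_W\Big(t-\frac h{1-q}\Big).
\end{equation}
For an integer $m\ge1$, let $Q_m=\{i/(m+1):1\le i\le m\}$. If $q\in Q_m$, then \eqref{eq:u} is defined and continuous for $t\ge(m+1)h$, and it is affine in $W$.

\begin{lemma}\label{lem:pred}
For all $q\in Q_m$ and $t\ge(m+1)h$,
\begin{equation}\label{eq:lip}
|u_{q,W}(t)-u_{q,W'}(t)|\le2(m+1)\Phi\,\|W-W'\|_2 .
\end{equation}
Further, there is $q\in Q_m$, depending only on $m,M,D,h$, such that for all $t\ge(m+1)h$,
\begin{equation}\label{eq:good}
|y(t)-u_{q,W^*}(t)|\le(1+1/m)\E-N,\qquad|z(t)-u_{q,W^*}(t)|\le(1+1/m)\E .
\end{equation}
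\end{lemma}

\begin{proof}
The gradient of \eqref{eq:u} in $W$ has norm at most $\Phi(1+\frac1q+\frac{1-q}q)=2\Phi/q$, which gives \eqref{eq:lip}.

Next, $\rho_{W^*}=r+w+n$. Second divided differences of $r$ are at most $D/2$ in absolute value, so the extrapolation of $r$ has error at most $\frac D2\cdot h\cdot\frac h{1-q}$. The extrapolation of $w+n$ has absolute value at most $M(2-q)/q$. Adding $|w(t)|\le\varepsilon$ gives
\[
|y-u_{q,W^*}|\le\frac{A^2}q+\frac{B^2}{1-q}-N,\qquad A=\sqrt{2M},\quad B=h\sqrt{D/2}.
\]
If $A+B=0$, any $q$ works. Otherwise put $q^*=A/(A+B)$, $i=\max\{1,\lceil mq^*\rceil\}$ and $q=i/(m+1)$. Since $mq^*\le i\le mq^*+1$, we have $q\ge\frac m{m+1}q^*$ and $1-q\ge\frac m{m+1}(1-q^*)$. Hence $A^2/q+B^2/(1-q)\le(1+1/m)(A+B)^2$. This proves the first inequality in \eqref{eq:good}, and the second follows from $|z-y|\le N$.
\end{proof}

For a scale $\delta>0$ and an integer $m\ge1$, the \emph{estimator} $(\delta,m)$ tests the hypothesis $\E\le m\delta$. It stores an open convex set $\K_q$ for each $q\in Q_m$, initially the interior of $\K$. Empty sets are discarded. Let $W_q$ be the centroid of $\K_q$, and define
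\[
v_q=\frac{\vol\K_q}{\vol\K},\qquad V=\sum_qv_q,\qquad\lambda=(m+2)\delta,\qquad\beta=\min\Big\{1,\frac\delta{4(m+1)}\Big\}.
\]
For $s\ge(m+1)h$, the output $p(s)$ is the weighted median of the numbers $u_{q,W_q}(s)$ with weights $v_q$, computed from the sets currently stored. The estimator is \emph{violated at $s$} if $|z(s)-p(s)|\ge\lambda$. In that case it may be \emph{cut at $s$}. This means that for every $q$ with $|z(s)-u_{q,W_q}(s)|\ge\lambda$, we update
\begin{equation}\label{eq:cut}
\K_q\gets\big\{W\in\K_q:\sigma_q\big(u_{q,W}(s)-u_{q,W_q}(s)\big)>0\big\},\qquad\sigma_q=\sign\big(z(s)-u_{q,W_q}(s)\big).
\end{equation}
The estimator is \emph{refuted}, and is not used again, as soon as $V<\beta^d$.

\begin{lemma}\label{lem:est}
The estimator $(\delta,m)$ is cut at most $1+6\ln(m\beta^{-d})$ times. If $\E\le m\delta$, it is never refuted.
\end{lemma}

\begin{proof}
Since $p(s)$ is a weighted median, the sets changed by a cut carry at least half of $V$. Each of them loses at least a third of its volume. This follows from Gr\"unbaum's theorem, unless $u_{q,W}(s)$ does not depend on $W$, in which case the set becomes empty. A cut therefore multiplies $V$ by at most $5/6$. Initially $V=m$, and before every cut $V\ge\beta^d$. The first claim follows from $\ln(6/5)>1/6$.

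Now suppose $\E\le m\delta$, and take $q$ from \eqref{eq:good}. The set $U=(1-\beta)W^*+\beta\operatorname{int}\K$ lies in $\operatorname{int}\K$ and has relative volume $\beta^d$. Every $W\in U$ satisfies $\|W-W^*\|_2<2R\beta$. By Lemma~\ref{lem:pred} and $R\Phi=1$,
\[
|z(s)-u_{q,W}(s)|<(m+1)\delta+4(m+1)\beta\le\lambda .
\]
Whenever \eqref{eq:cut} is applied to $\K_q$, we thus have $\sigma_q(z-u_{q,W_q})\ge\lambda>\sigma_q(z-u_{q,W})$, and $W$ is retained. Hence $U\subseteq\K_q$ and $V\ge\beta^d$ at all times.
\end{proof}

Since $\E$ is unknown, we run estimators at several scales. The law stores a level $\ell$, initially $0$, which records the largest refuted value of $m\delta$. Let $\Lambda$ be the smallest of the numbers $1,2,4,\dots$ that exceeds $\ell$. The estimators \emph{active} at time $t$ are the pairs
\begin{equation}\label{eq:active}
\delta=2^{-j}\Lambda,\qquad m=\lfloor\ell/\delta\rfloor+1,\qquad\text{for integers $j\ge0$ with }(2^j+2)h\le t .
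\end{equation}
Write $p_\delta$ and $\lambda_\delta$ for the output and threshold of the active estimator of scale $\delta$. As $\Lambda$ is a multiple of $\delta$, every active estimator satisfies
\begin{equation}\label{eq:facts}
(m-1)\delta\le\ell<m\delta\le\Lambda,\qquad\lambda_\delta\le\ell+3\delta .
\end{equation}
In particular $m\le2^j$, so $p_\delta(t-h)$ and $p_\delta(t)$ are both defined and computable at time $t$. The outputs are combined as
\begin{equation}\label{eq:combine}
\begin{aligned}
y_-&=\max_\delta\,\min_{\delta'\ge\delta}\big(p_{\delta'}(t)+\lambda_{\delta'}-\ell-6\delta\big),\\
y_+&=\min_\delta\,\max_{\delta'\ge\delta}\big(p_{\delta'}(t)-\lambda_{\delta'}+\ell+6\delta\big),
\end{aligned}
\qquad\hat y(t)=\frac{y_-+y_+}2,
\end{equation}
where $\delta$ and $\delta'$ range over the active scales. The complete law is Algorithm~\ref{alg}. Before time $3h$, the offline DNN is used.

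\begin{algorithm}[H]
\caption{Multiscale last-layer update at time $t\ge3h$.}\label{alg}
\begin{algorithmic}
\WHILE{some active estimator is violated at $t-h$}
\STATE take the violated active estimator $(\delta,m)$ of largest scale and cut it at $t-h$
\STATE if it is now refuted, set $\ell\gets m\delta$ and recompute $\Lambda$ and the active set \eqref{eq:active}
\ENDWHILE
\STATE compute $\hat y(t)$ from \eqref{eq:combine}
\STATE $W_L(t)\gets$ a centroid $W_q$ attaining the median in the finest active estimator
\STATE $b_L(t)\gets\hat y(t)-W_L(t)\varphi(t)$
\end{algorithmic}
\end{algorithm}

The fine estimators are replaced many times as $\ell$ rises, so counting all cuts would give a poor bound. The purpose of \eqref{eq:combine} is to make every large error reveal a violation at a correspondingly coarse scale.

\begin{lemma}\label{lem:combine}
If $\delta$ is an active scale and $|z(t)-\hat y(t)|>\ell+6\delta$, then some active estimator of scale $\delta'\ge\delta$ is violated at $t$.
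\end{lemma}

\begin{proof}
Let $\delta_1,\delta_2$ be active and put $\delta'=\max\{\delta_1,\delta_2\}$. By \eqref{eq:facts}, $2\lambda_{\delta'}\le2\ell+6\delta_1+6\delta_2$, that is,
\[
p_{\delta'}+\lambda_{\delta'}-\ell-6\delta_1\le p_{\delta'}-\lambda_{\delta'}+\ell+6\delta_2 .
\]
Each term of the maximum defining $y_-$ is therefore at most each term of the minimum defining $y_+$. Hence $y_-\le\hat y\le y_+$. If $z>\hat y+\ell+6\delta$, then
\[
z>y_-+\ell+6\delta\ge\min_{\delta'\ge\delta}(p_{\delta'}+\lambda_{\delta'}),
\]
which is the claim. The case $z<\hat y-\ell-6\delta$ follows in the same way from $\hat y\le y_+$.
\end{proof}

For a tolerance $0<\eta\le1$, define
\[
\Lambda^*=\max\{1,2\E\},\qquad\kappa=12\Lambda^*/\eta .
\]
Algorithm~\ref{alg} does not use $\eta$, $\Lambda^*$ or $\kappa$.

\begin{theorem}\label{thm:main}
Suppose the real system satisfies \eqref{eq:model} for some unknown $D,\varepsilon,N\ge0$. Then Algorithm~\ref{alg} makes finitely many cuts on every bounded time interval and keeps $\|W_L\|_2\le R$. For every $0<\eta\le1$, the set
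\begin{equation}\label{eq:bad}
\big\{t\ge(\kappa+2)h:\ |\hat y(t)-z(t)|>\E+\eta\big\}
\end{equation}
is covered by at most $700\,d\ln^2\kappa$ intervals of length $h$. Consequently $\limsup_{t\to\infty}|e_1(t)|\le\E+N$, and with exact labels
\[
\limsup_{t\to\infty}|e_1(t)|\le\Big(\sqrt{2\varepsilon}+h\sqrt{D/2}\Big)^2 .
\]
\end{theorem}

\begin{proof}
We first show that the law is well defined. By Lemma~\ref{lem:est}, a refuted estimator has $m\delta<\E$. Thus $\ell\le\E$ and $\Lambda\le\Lambda^*$ at all times. By \eqref{eq:facts}, each refutation increases $\ell$. On a bounded time interval only finitely many pairs $(\delta,m)$ can be active, and each is cut finitely often. The loop therefore terminates, and cuts do not accumulate. When the loop ends, the finitely many continuous functions $|z(t-h)-p_\delta(t-h)|-\lambda_\delta$ are negative. The next cut or activation thus occurs at a well-defined, strictly later time. Centroids lie in $\K$, so $\|W_L\|_2\le R$.

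By \eqref{eq:active} and \eqref{eq:facts}, an active estimator stays active as long as $\ell<m\delta$, and it is never active afterwards. So each estimator is deactivated at most once.

Next, let $t$ belong to \eqref{eq:bad}, and consider the state of the law after the loop at time $t$. Put $g=\E+\eta-\ell\ge\eta$. The index $j=\lfloor\log_2\kappa\rfloor$ is active, and its scale is less than $2\Lambda^*/\kappa=\eta/6$. There is therefore a largest active scale $\delta$ with $6\delta\le g$. Since $|z(t)-\hat y(t)|>\ell+g\ge\ell+6\delta$, Lemma~\ref{lem:combine} gives an active estimator $(\delta',m')$, with $\delta'\ge\delta$, that is violated at $t$.

If $\delta=\Lambda$, then $\delta'=\Lambda\ge1$ and $m'=1$. Otherwise $2\delta$ is active, so $12\delta'\ge12\delta>g$. In that case \eqref{eq:facts} gives $m'\delta'>\ell>\E-12\delta'$ and $(m'-1)\delta'\le\E$. In both cases,
\begin{equation}\label{eq:critical}
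\frac\eta{12}<\delta'\le m'\delta'\le\Lambda^*,\qquad\text{and}\qquad m'=1\ \text{ or }\ -12<m'-\frac\E{\delta'}\le1 .
\end{equation}
Call an estimator \emph{critical} if its scale is a power of two and it satisfies \eqref{eq:critical}. This condition does not involve $t$ or $\ell$. There are at most $14$ critical estimators per scale, and at most $1+\log_2\kappa\le2\ln\kappa$ scales, since $\kappa\ge12$.

A critical estimator has $m'\le\kappa$ and $1/\delta'\le\kappa$, so $1/\beta\le8\kappa^2\le\kappa^3$. By Lemma~\ref{lem:est}, its cuts and its deactivation together number at most $2+6(1+3d)\ln\kappa\le25\,d\ln\kappa$. Hence there are at most $700\,d\ln^2\kappa$ times $t_i$ at which a critical estimator is cut or deactivated.

Finally, the estimator $(\delta',m')$ found above must be cut or deactivated during $(t,t+h]$. Otherwise it would still be active, unchanged and violated at $t$ when the loop ends at time $t+h$, which is impossible. So $t\in[t_i-h,t_i]$ for some $i$, which proves the covering bound. In particular, \eqref{eq:bad} is bounded for every $\eta$, so $\limsup|\hat y-z|\le\E$. The remaining claims follow from $|z-y|\le N$.
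\end{proof}

Because the law does not depend on the decomposition \eqref{eq:model}, Theorem~\ref{thm:main} holds for all decompositions of a given target at once. The ultimate error is governed by the best last layer in hindsight.

If $\E$ is known, one can instead run the single estimator with $\delta=\eta/3$ and $m=\lfloor\E/\delta\rfloor+1$, and output $\hat y=p$. It is never refuted and has $\lambda\le\E+\eta$. Lemma~\ref{lem:est} and the last step of the proof then give $O(d\ln\kappa)$ intervals.

Exact centroids are expensive to compute, but the proofs allow each $\K_q$ to be replaced by an enclosing ellipsoid and $W_q$ by its center. Half of an ellipsoid lies in an explicit ellipsoid with at most $\exp(-\frac1{2(d+1)})$ times the original volume \cite{gls}. A cut then costs $O(md^2)$ arithmetic operations, and the count in Theorem~\ref{thm:main} becomes $O(d^2\ln^2\kappa)$. In this variant $W_L$ is projected onto $\K$ before $b_L$ is computed. Restricting \eqref{eq:active} to $j\le J$ bounds the length of the stored history and retains the covering bound for every $\eta$ with $\kappa\le2^J$.

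\subsection{Case III: Delayed and Noisy Labels}

When $N>0$, Theorem~\ref{thm:main} loses an extra $N$ in passing from the label to the true target. We now remove this loss, assuming that $D$, $\varepsilon$ and $N$ are known. The difficulty is that the law cannot observe whether its error was large.

Fix $0<\eta\le1$, and put $m=\lfloor2\E/\eta\rfloor+1$, $t_0=(m+1)h$ and $a=\E-N+\eta>0$. Take $q$ from \eqref{eq:good}, and write $u_W=u_{q,W}$. Let $\mathcal H\subset\K$ be a maximal set of points at mutual distance greater than $R\eta/(4(m+1))$. Comparing volumes, and using $m+1\le\kappa/4$, gives
\[
|\mathcal H|\le\big(1+8(m+1)/\eta\big)^d\le\kappa^{2d}.
\]
The candidates \emph{alive} at time $t\ge t_0$ are
\[
\mathcal A(t)=\big\{W\in\mathcal H:\ |z(s)-u_W(s)|\le a+N\text{ for all }s\in[t_0,t-h]\big\}.
\]
Each candidate has a weight $\omega_W(t)$, equal to $1$ on $[t_0,t_0+h)$. The update laws are
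\begin{align}
\hat y(t)&=\text{weighted median of the numbers }u_W(t)-N,\ u_W(t)+N,\quad W\in\mathcal A(t),\label{eq:med}\\
\omega_W(t+h)&=\begin{cases}
2\omega_W(t)&\text{if }\sigma(z(t)-\hat y(t))>a\text{ and }\sigma(u_W(t)-\hat y(t))>N\text{ for some }\sigma=\pm1,\\
\omega_W(t)&\text{otherwise.}
\end{cases}\label{eq:double}
\end{align}
In \eqref{eq:med}, both numbers belonging to $W$ have weight $\omega_W(t)$, and $W_L(t)$ is a candidate attaining the median. Thus a candidate gains weight whenever the prediction might have been poor had that candidate been the true one.

\begin{theorem}\label{thm:noise}
Suppose the real system satisfies \eqref{eq:model}. Under \eqref{eq:med} and \eqref{eq:double}, there is a finite time after which $|e_1(t)|\le\E+\eta$. Further, the set $\{t\ge t_0:|e_1(t)|>\E+\eta\}$ has Lebesgue measure at most $2hd\log_2\kappa$.
\end{theorem}

\begin{proof}
By maximality, some $W^\circ\in\mathcal H$ lies within $R\eta/(4(m+1))$ of $W^*$. Since $\E/m\le\eta/2$, Lemma~\ref{lem:pred} gives $|y-u_{W^\circ}|\le a$ on $[t_0,\infty)$. So $W^\circ$ is always alive.

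Let $Z(t)$ be the total weight of $\mathcal A(t)$, and let $\omega\{\cdot\}$ denote the weight of the living candidates that satisfy a condition at time $t$. The numbers in \eqref{eq:med} have total weight $2Z(t)$. For either sign $\sigma$, the median property gives
\[
\omega\{\sigma(u_W-\hat y)>N\}+\omega\{\sigma(u_W-\hat y)>-N\}\le Z(t).
\]
Equivalently,
\begin{equation}\label{eq:balance}
\omega\{\sigma(u_W-\hat y)>N\}\le\omega\{\sigma(u_W-\hat y)\le-N\}.
\end{equation}
Suppose $\sigma(z(t)-\hat y(t))>a$, which can hold for at most one sign. The living candidates that are doubled are those on the left of \eqref{eq:balance}. Those on the right satisfy $\sigma(z-u_W)>a+N$, so they are not alive at $t+h$. Hence $Z(t+h)\le Z(t)$. This also holds when $|z(t)-\hat y(t)|\le a$, since no weight is doubled. It follows that $Z(t)\le|\mathcal H|$ for all $t\ge t_0$.

Call $t$ \emph{bad} if $\sigma(y(t)-\hat y(t))>\E+\eta=a+N$ for some sign $\sigma$. At a bad time, $\sigma(z-\hat y)>a$ and $\sigma(u_{W^\circ}-\hat y)>N$, so the weight of $W^\circ$ is doubled. As $\omega_{W^\circ}\le Z\le|\mathcal H|$, each progression $s,s+h,s+2h,\dots$ with $s\in[t_0,t_0+h)$ contains at most $\log_2|\mathcal H|$ bad times. All signals are Borel measurable, by induction over intervals of length $h$. Integrating over $s$ gives the bound on the measure.

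At a bad time $t$, the left side of \eqref{eq:balance} is positive. The right side is then positive too, so $\mathcal A(t+h)\ne\mathcal A(t)$. The finite sets $\mathcal A(t)$ are nonincreasing and hence eventually constant. After that, there are no bad times.
\end{proof}

\section{Worst-Case Examples}

We now construct real systems on which no causal law can do better. Throughout, $D,h>0$, and the law may know $D$, $\varepsilon$, $N$ and the whole input signal, including its derivatives.

The examples use three functions of a local time $s$. The first is the parabolic pulse
\[
r_0(s)=-M+\tfrac D2\big(s+h+2\sqrt{M/D}\big)^2,\qquad-h-2\sqrt{M/D}\le s\le0 .
\]
Since $D>0$, it extends to a compactly supported function with $D$-Lipschitz derivative. Before this interval it moves monotonically from rest at $0$ to rest at $-M$, and afterwards it returns to rest at $0$. Then $|r_0|\le M$ for $s\le-h$, with $r_0(-h)=M$ and $r_0(0)=\E-M$.

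The second function is a mask $c$. It equals $r_0$ for $s\le-h$, decreases linearly to $0$ on $[-h,-h/2]$, and vanishes afterwards. Thus $|c|\le M$. The third is a smooth bump $\chi$ with $0\le\chi\le1$, $\chi(0)=1$ and support in $(-h/2,h/2)$. Note that $c\chi=0$.

Choose $P>2h$ so that all three functions are supported in $(-P/2,P/2)$. For $k\ge1$, \emph{episode $k$} is the interval $|t-kP|\le P/2$, with local time $s=t-kP$. Outside the episodes in use, the three functions are taken to be zero.

\begin{theorem}\label{thm:lower}
Suppose $R\|\varphi(x_1)-\varphi(x_0)\|_2\ge N$ for some $x_0,x_1\in\mathcal X$, which is automatic when $N=0$. Then for every causal law there is a real system \eqref{eq:model}, with smooth input, such that $|e_1(t)|\ge\E$ at arbitrarily large times. Consequently,
\begin{equation}\label{eq:minimax}
\inf_{\text{causal laws}}\ \sup_{\text{inputs and systems \eqref{eq:model}}}\ \limsup_{t\to\infty}|e_1(t)|=\Big(\sqrt{2(\varepsilon+N)}+h\sqrt{D/2}\Big)^2 .
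\end{equation}
\end{theorem}

\begin{proof}
Choose $\bar W\in\K$ with $\bar W(\varphi(x_1)-\varphi(x_0))\ge N$, and define
\[
G(\xi)=\bar W\big(\varphi(x_0+\xi(x_1-x_0))-\varphi(x_0)\big),\qquad0\le\xi\le1 .
\]
Move $x_1$ back to the first point of the segment where $|G|=N$, and change the sign of $\bar W$ if necessary. Then $G(0)=0$, $G(1)=N$ and $|G|\le N$.

For signs $\tau,\sigma_1,\sigma_2,\dots$, let $W^*=\tau\bar W$, and in episode $k$ set
\[
x=x_0+\chi(x_1-x_0),\quad r=\sigma_kr_0-W^*\varphi(x_0),\quad
w=\sigma_k\Big(\varepsilon\chi-\frac\varepsilon Mc\Big),\quad n=-\sigma_k\frac NMc-\tau G(\chi).
\]
If $M=0$, the terms containing $c$ are omitted. Since $c\chi=0$, these signals satisfy \eqref{eq:model}. The label and the peak value of the target are
\[
z=\sigma_k(r_0-c+\varepsilon\chi),\qquad y(kP)=\tau N+\sigma_k(\E-N).
\]
The label does not depend on $\tau$, and within episode $k$ it vanishes for $s\le-h$. Hence $\hat y(kP)$ depends only on $\sigma_1,\dots,\sigma_{k-1}$. Choose the signs recursively so that $\sigma_k\hat y(kP)\le0$, and let $\tau$ be a sign that occurs infinitely often. Whenever $\sigma_k=\tau$, we have $y(kP)=\sigma_k\E$ and $|e_1(kP)|\ge\E$. The reverse inequality in \eqref{eq:minimax} follows from Theorem~\ref{thm:noise} as $\eta\to0$.
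\end{proof}

If $W^*$ is known, Lemma~\ref{lem:pred} gives errors arbitrarily close to $\E-N$, and the same example with constant input shows that this is optimal. Not knowing the last layer therefore costs exactly $N$. With exact labels, Theorem~\ref{thm:main} shows that not knowing the last layer, $D$ or $\varepsilon$ costs nothing in the ultimate bound.

The second example shows that the number of excursions must grow with both the width and the precision.

\begin{proposition}\label{prop:transient}
Let $\varphi(x)=\mathrm{ReLU}(x)$ on the unit ball of $\mathbb R^d$, with $R=\Phi=1$, $N=0$ and $\varepsilon>0$. Let $0<\eta<\zeta_0=\min\{\varepsilon,d^{-1/2}\}$. For every causal law and every $T$, there is a real system \eqref{eq:model} with $|e_1|>\E+\eta$ at $d\lfloor\log_4(\zeta_0/\eta)\rfloor$ times that are later than $T$ and more than $h$ apart.
\end{proposition}

\begin{proof}
Use $\lfloor\log_4(\zeta_0/\eta)\rfloor$ episodes after time $T$ for each coordinate $i$. In these episodes, the input is $\chi$ times the $i$th unit vector. We maintain an interval $[\mu-\zeta,\mu+\zeta]$ of permitted values of $W_i^*$, starting with $\mu=0$ and $\zeta=\zeta_0$. In episode $k$, present
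\[
y=z=\sigma(r_0-c)+\big(\mu+\sigma(\varepsilon+\zeta/2)\big)\chi .
\]
This vanishes for $s\le-h$, so we may choose the sign $\sigma$ with $\sigma(\hat y(kP)-\mu)\le0$. Since $y(kP)=\mu+\sigma(\E+\zeta/2)$, the error is at least $\E+\zeta/2$. Then replace the interval by its subinterval $\mu+\sigma[\zeta/2,\zeta]$, which divides $\zeta$ by $4$. Every episode used has $\zeta\ge4\eta$, so each error exceeds $\E+\eta$.

At the end, choose each $W_i^*$ in its last interval. Then $\|W^*\|_2\le\zeta_0\sqrt d\le1$. In each episode, \eqref{eq:model} holds with $r=\sigma r_0$ and
\[
w=-\sigma c+\big(\mu+\sigma(\varepsilon+\zeta/2)-W_i^*\big)\chi .
\]
The coefficient of $\chi$ lies in $\sigma[\varepsilon-\zeta/2,\varepsilon]$. As $|c|\le\varepsilon$ and $c\chi=0$, we have $|w|\le\varepsilon$.
\end{proof}

\section{Conclusion}

We have determined how accurately a DNN with frozen features can predict a domain-shifted system from delayed, noisy labels. The minimax ultimate error is $(\sqrt{2(\varepsilon+N)}+h\sqrt{D/2})^2$. With exact labels, one last-layer law attains it without an input derivative, excitation or knowledge of $D$ and $\varepsilon$, and the weights remain spectrally normalized. With immediate labels, the ultimate boundedness statement of \cite{ef} is replaced by exact finite-time convergence.

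Some questions remain. The excursion counts in Theorem~\ref{thm:main} and Proposition~\ref{prop:transient} differ by one logarithmic factor as $\eta\to0$, although the orders match when $\E$ is known. The upper bound applies after a start-up time of order $h\max\{1,\E\}/\eta$. The law for noisy labels needs known bounds and a number of candidates exponential in $d$. Finally, the results are theoretical, and the laws have yet to be tested in simulation.

\end{document}
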